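# Many-Tailed Averaging: Always Near-Optimal Weight Averaging with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-Tailed Averaging (Melis, 2022) tracks the best tail of a sequence of optimization iterates with two running averages. Its tail is at most about twice too long and is optimal once in a while, but it can be arbitrarily short, and its loss is not controlled. Under the same assumptions, we give an algorithm with relative error $\varepsilon$ in the tail length at every evaluation. The bound is two-sided whenever the start of the optimal tail does not move backwards. The algorithm stores $(\ln 4+o(1))/\varepsilon$ averages, and we prove that this is optimal, leading constant included, among deterministic methods that store tails. Under one more condition, which least squares SGD satisfies in expectation, the excess loss is within a factor $1+O(\varepsilon)$ of optimal, up to rounding. This answers a question left open by Melis. Finally, we drop all assumptions on the optimal length. For quadratic losses with a known minimum value and nonnegatively correlated errors, a single reweighted average comes within a factor 4 of every weighted average of the iterates. No linear method with sublinear memory achieves a smaller factor.

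## 1 Introduction

Averaging the last iterates of stochastic optimization trades the noise of recent weights against the staleness of older ones. The best trade-off changes during training, and an average cannot be recovered once its iterates have been discarded. Two-Tailed Averaging (2TA; Melis, 2022) addresses this with a short and a long running average, replacing the long one whenever the short one catches up in loss. Its analysis leaves several gaps.

- The reported tail may be twice as long as the optimal one.
- Optimality is guaranteed only once between consecutive replacements. At other times, as we show, length and loss can be off by arbitrarily large factors.
- The guarantees concern lengths. Relating the reported loss to the optimal loss was left open.
- It is not known what additional memory can achieve.

We close these gaps with Many-Tailed Averaging (MTA), which has the following properties.

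- *Always near optimal:* The factor 2 becomes $1+\varepsilon$, there is a corresponding lower bound on the length, and the once-in-a-while optimality of 2TA is retained.
- *Accurate in loss:* Under a condition on how fast averaging can help, the excess loss is near optimal at every evaluation.
- *Optimal in memory:* The number of stored averages does not grow with training time and is the smallest possible to first order in $1/\varepsilon$.
- *Cheap to evaluate:* At most four losses are computed per evaluation period, for every $\varepsilon$.

MTA keeps a queue of tails and compares only the longest two. The main difficulty is to space the other tails economically without knowing whether the optimal tail will next grow or slide forward.

## 2 Related Works

### 2.1 Averaging in Pure Optimization

Polyak and Juditsky (1992) average all iterates, whereas Tail Averaging (Jain et al., 2018) omits an initial portion. Le Roux (2019) approximates a tail of prescribed length with several accumulators. More recently, Meterez et al. (2026) combine averaging with horizon-free learning rates, and Bhaskara et al. (2026) weight iterates by noisy estimates of their losses. These works do not bound the memory needed to track the best tail of a given run.

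### 2.2 Averaging for Generalization

Stochastic Weight Averaging (Izmailov et al., 2018) starts at a chosen time, and greedy model soups (Wortsman et al., 2022) select checkpoints by validation loss. The closest work is Melis (2022), whose results are the strongest we know of for our problem. We take from it the problem, Assumptions 1–4, the comparison rule, and the arguments for Lemma 11(i) and Proposition 2.

### 2.3 Streaming and Online Algorithms

Online checkpointing asks for $k$ stored time points that stay evenly spread over the whole past. Bringmann et al. (2013) achieve gaps of $\ln4+o(1)$ times the ideal when $k$ is a power of two. Bar-On et al. (2018) prove that $\ln 4$ is the asymptotic optimum. The constant in our memory bounds comes from that problem, as does the use of staggered doubling grids. We show that it remains attainable when the window slides and grows unpredictably and is observed only through loss comparisons. The logarithmic grid in Section 5.2 is a standard sliding-window device (Datar et al., 2002; Braverman and Ostrovsky, 2007).

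The update in Section 5.1 is a pass of Hildreth's (1957) method, also known as the passive-aggressive update (Crammer et al., 2006). Its analysis is akin to the capacity estimate of Benjamini et al. (1995) and to online quadratic load balancing, where the ratio 4 also occurs (Gupta et al., 2012; Borst and Kashaev, 2025). Our matching lower bound borrows the idea of hiding one point among many from Agarwal and Sharathkumar (2010).

Section 3 states the problem, Section 4 gives the algorithm, and Section 5 presents the results. The proofs are in the appendices.

## 3 Problem Statement

Let $\theta_1,\theta_2,\dots$ be the iterates and $f$ the loss, which is evaluated every $E$ steps. Write
$$\operatorname{avg}(t,\Delta)=\frac1\Delta\sum_{i=t-\Delta+1}^t\theta_i,$$
and let $\mathcal O(t)$ be a minimizer of $f(\operatorname{avg}(t,\Delta))$ over $\Delta\in\{1,\dots,t\}$.

We measure time and length in evaluation periods. At evaluation $n\ge1$, the *tail with start* $p\in\{0,\dots,n-1\}$ has length $\ell=n-p$ and loss $f_n(\ell)=f(\operatorname{avg}(nE,\ell E))$. The optimal length and the optimal loss are
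$$o(n)=\mathcal O(nE)/E,\qquad f_n^{\mathcal O}=f(\operatorname{avg}(nE,\mathcal O(nE))).$$
The number $o(n)$ need not be an integer.

The optimal tail may return to iterates that it had previously abandoned, and bounded memory cannot follow such a move (Proposition 6). We therefore also use the *reachable length*
$$\tilde o(n)=\min_{1\le m\le n}\big(o(m)+n-m\big).$$
If the optimal start $n-o(n)$ never decreases, then $\tilde o=o$.

Memory is measured by the number of stored weight vectors. Scalar bookkeeping is not counted.

## 4 The Algorithm

Fix $\varepsilon\in(0,1/2)$. The algorithm maintains a lower estimate $w_n$ of the optimal length, floored at $1/\varepsilon$. It uses a schedule $P_n\subseteq\{0,\dots,n\}$ of starts worth keeping.

**Algorithm 1 (Many-Tailed Averaging).** Begin with an empty tail with start 0, and set $w_0=1/\varepsilon$. For $n=1,2,\dots$:

1. Add the next $E$ iterates to every stored tail.
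2. While there are at least two tails and the second longest has loss no greater than the longest, discard the longest.
3. Report the longest tail. Let $L(n)$ be its length, and let $S(n)$ be the length of the second longest, or 0 if there is none.
4. Set $w_n=\max\{w_{n-1},S(n)\}$ and compute $P_n$.
5. Except for the two longest tails, discard those whose start is not in $P_n$. If $n\in P_n$, open an empty tail with start $n$.

The schedule keeps starts about $\varepsilon w_n$ apart. A single grid would be wasteful just before its spacing doubles. We therefore use several classes of grids, which double at different moments, and give each class a quota.

**The schedule.** Put $r=\lceil\frac13\log_2(1/\varepsilon)\rceil$ and $q=2^r$. Let $H_n\ge1$ be the largest power of two not exceeding $\varepsilon w_n$.

*Segments.* Time is cut into consecutive segments $[p,p')$, beginning at 0. Here $p'$ is the smallest multiple of $qH_p$ greater than $p$. At time $n\ge p$, the segment is *old* if $qH_p\le H_n$ and *young* otherwise.

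*Classes.* For $c\in\{0,\dots,q-1\}$, let $d_c(n)$ be the largest number $2^{j+c/q}$ with $j\in\mathbb Z$ that does not exceed $\varepsilon w_n$. The quota $U_c(w)$ is the Lebesgue measure of
$$\{v\in(0,w]:\lfloor q\log_2(\varepsilon v)\rfloor\equiv c \pmod q\}.$$
A segment beginning at $p$ receives the smallest class $c$ whose earlier segments cover at most $U_c(w_p)$ of $[p-w_p,p]$. Such a class exists because the quotas sum to $w_p$.

*Starts.* The set $P_n$ consists of the following integers in $[0,n]$:

- in each old segment, the multiples of $H_n$;
- in each young segment $[p,p')$ of class $c$, the points $\lceil p+i\,d_c(n)\rceil<p'$ for $i=0,1,\dots$.

## 5 Analysis of the Algorithm

The first four assumptions are those of Melis (2022), in our units. We read the first as a strict decrease, as the proofs there require.

**Assumption 1.** $f_n$ is strictly decreasing on $\{1,\dots,\lfloor o(n)\rfloor\}$.

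**Assumption 2.** $f_n(\lceil o(n)\rceil)\le f_n(\ell)$ for all integers $\ell$ with $\lceil o(n)\rceil\le\ell\le n$.

**Assumption 3.** For every $n$, there is $n'>n$ with $n'-o(n')>n-o(n)$.

**Assumption 4.** $o(n)$ is nondecreasing.

**Definition (Switch point).** An evaluation is a switch point if step 2 discards a tail.

For 2TA, Melis proves $S(n)<o(n)$ and $L(n)<2o(n)+1$, together with the conclusions of Proposition 2 below. Propositions 1–4 form our main result.

**Proposition 1 (Bounds for the averaging lengths).** *Under Assumptions 1, 2 and 4, MTA satisfies $S(n)<o(n)$ and*
$$(1-\varepsilon)\tilde o(n)-1<L(n)<(1+\varepsilon)o(n)+1$$
*at every evaluation. It computes at most four losses per evaluation, and the number of averages it stores never exceeds*
$$\frac{\ln4}{\varepsilon}+O\big(\varepsilon^{-2/3}\log(1/\varepsilon)\big).$$

**Proposition 2 (Once-in-a-while optimality is retained).** *Under Assumptions 1, 2 and 4, for any consecutive switch points $n_1<n_2$, there is $n\in[n_1,n_2-1]$ with $L(n)\in\{\lfloor o(n)\rfloor,\lceil o(n)\rceil\}$. If Assumption 3 also holds, there are infinitely many switch points.*

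Assumptions 1–4 allow an arbitrarily sharp dip in the loss at the optimal length, so a bound on the loss needs something more. Let $f^*=\inf f$ be finite.

**Assumption 5.** For every $t$, the function $\Delta\mapsto\Delta^2\big(f(\operatorname{avg}(t,\Delta))-f^*\big)$ is nondecreasing.

In words, doubling a tail reduces its excess loss by at most a factor of four. This holds for a quadratic loss whenever the errors of the iterates have nonnegative inner products (see Section 5.2).

**Proposition 3 (Bound for the loss).** *Under Assumptions 1, 2, 4 and 5, whenever $(1-\varepsilon)\tilde o(n)>1$,*
$$f_n(L(n))-f^*\le\left(\frac{o(n)}{(1-\varepsilon)\tilde o(n)-1}\right)^2\big(f_n^{\mathcal O}-f^*\big).$$

For lower bounds, take $E=1$. A *tail method* is a deterministic algorithm that stores a set of starts $Q_n\subseteq Q_{n-1}\cup\{n\}$ after step $n$, with $Q_0\subseteq\{0\}$. At step $n$, it may evaluate $f$ on the tails with starts in $Q_{n-1}$, and it reports one of them. Both 2TA and MTA are tail methods. An instance is *regular* if it satisfies Assumptions 1–4 and $\tilde o=o$.

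**Proposition 4 (The memory is optimal).** *Suppose that a tail method stores at most $k$ tails and, for some constant $C\ge0$, has one of the following guarantees.*

*(a) On all regular instances, $|L(n)-o(n)|\le\varepsilon o(n)+C$ for all $n$.*

*(b) On all regular instances satisfying Assumption 5, whenever $(1-\varepsilon)o(n)>C$, the excess loss is at most $\big(o(n)/((1-\varepsilon)o(n)-C)\big)^2$ times the optimal excess loss.*

*Then*
$$k\ge\frac{\ln4}{\varepsilon}-O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big),$$
*where the implied constant is absolute.*

Thus $k$ tails permit a relative error of exactly $(\ln4+o(1))/k$ in length on regular instances. The guarantee of 2TA can also be strengthened without any extra memory.

**Proposition 5 (Two averages).** *On regular instances satisfying Assumption 5, the ratios $o(n)/L(n)$ and $(f_n(L(n))-f^*)/(f^{\mathcal O}_n-f^*)$ of the core 2TA algorithm can be arbitrarily large, infinitely often.*

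*Modify 2TA to switch only when, in addition to its loss condition, the short average is at least half as long as the long one. Under Assumptions 1, 2 and 4, this version satisfies $S(n)<o(n)$,*
$$\tilde o(n)/2<L(n)<2o(n)+1,$$
*and Proposition 2.*

### 5.1 When Assumptions Fail

If the optimal start can move backwards, the reachable length in Proposition 1 cannot be replaced by $o(n)$.

**Proposition 6 (Recalling the past needs growing memory).** *Fix $\rho\ge1$ and $C\ge0$. A tail method with $o(n)/\rho-C\le L(n)\le\rho\,o(n)+C$ on all instances satisfying Assumptions 1–4 must store $\Omega(\log n)$ tails at time $n$ on some of them.*

For quadratic losses, allowing unequal weights lets us dispense with Assumptions 1–4. Let $f(\theta)=f^*+\|\theta-\theta^*\|^2$, where the seminorm comes from a positive semidefinite form $\langle\cdot,\cdot\rangle$. Values of $f$ determine
$$\kappa(a,b)=2f\Big(\frac{a+b}2\Big)-\frac{f(a)+f(b)}2=f^*+\langle a-\theta^*,b-\theta^*\rangle.$$
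Write $b_n=\operatorname{avg}(nE,E)$ for the average over period $n$.

**Assumption 6.** A number $\varphi\le f^*$ is given such that $\kappa(b_s,b_t)\ge\varphi$ for all $s,t$.

For $\varphi=f^*$, this says that errors have nonnegative inner products. A smaller $\varphi$ accommodates negative ones.

**Algorithm 2.** Begin with mass $m=0$ and arbitrary $x$. On receiving $b=b_n$, set
$$\lambda=\frac{\max\{0,\,1-m(\kappa(x,b)-\varphi)\}}{f(b)-\varphi},\qquad x\leftarrow\frac{mx+\lambda b}{m+\lambda},\qquad m\leftarrow m+\lambda,$$
and report $x_n=x$. If $f(b)=\varphi$, report the minimizer $b$ from then on instead.

This stores two vectors, as 2TA does, and only one when $E=1$.

**Proposition 7 (Competing with all weighted averages).** *Under Assumption 6 alone, for every $n$,*
$$f(x_n)-\varphi\le4\min_{u\in\operatorname{conv}\{b_1,\dots,b_n\}}\big(f(u)-\varphi\big).$$

For $E=1$, the benchmark includes every tail, every exponential moving average and every soup of $\theta_1,\dots,\theta_n$, all chosen in hindsight.

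More memory does not help until it becomes linear in $n$. A *linear method with $k$ registers* stores $k$ formal linear combinations of iterates. At each step, it replaces them by linear combinations of the registers and the new iterate. Its choices may depend on random coins and on all inner products between the errors seen so far. It reports a linear combination of the registers whose coefficients on the iterates sum to one.

**Proposition 8 (The factor 4 is optimal).** *For every $\eta\in(0,1)$, there is $C$ with the following property. For each $k\ge1$, there is a random sequence of at most $Ck$ iterates satisfying Assumption 6 with $E=1$ and $\varphi=f^*=0$. On this sequence, with probability at least $1-\eta$, the final loss of any given linear method with $k$ registers is at least $4-\eta$ times that of the best weighted average, which is positive.*

### 5.2 A Note on Pure Optimization

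Let $f(\theta)=f^*+\frac12(\theta-\theta^*)^\top A(\theta-\theta^*)$ with $A\succeq0$. Consider SGD with conditionally unbiased gradients, square-integrable iterates, and any deterministic learning rates $0\le\gamma_t\le1/\|A\|$.

**Proposition 9 (Least squares).** *Assumption 5 and Assumption 6 with $\varphi=f^*$ hold with their loss terms replaced by expectations. Moreover, without any of Assumptions 1–6, a method that stores and evaluates $O(\varepsilon^{-1}\log(n+1))$ tails reports $\hat\theta_n$ with*
$$\mathbb E f(\hat\theta_n)-f^*\le(1-\varepsilon)^{-2}\min_{1\le\ell\le n}\big(\mathbb E f_n(\ell)-f^*\big)\quad\text{for all }n.$$

For least squares, Melis proves convergence in probability of 2TA with a constant learning rate. Proposition 9 gives a finite-time comparison with the best tail, at the price of logarithmic memory. Note that Propositions 3 and 7 need their assumptions on the realized run, and validity in expectation does not imply this.

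## 6 Conclusions

We determined, to first order, how many tails are needed to follow the optimal one at all times, both in length and in loss. For quadratic losses with nonnegatively correlated errors, we also found the best ratio to the optimal weighted average that linear methods with sublinear memory can achieve.

The results are theoretical, and we report no experiments. Proposition 4 does not cover randomized methods or mixtures of tails. It also remains open whether bounded memory suffices for Proposition 9, or for Proposition 7 without knowledge of $\varphi$.

## Appendix A: Proofs for the Analysis of the Algorithm

We begin with the properties of the schedule and of the queue.

**Lemma 10 (The schedule).** *Suppose $w_0\ge1/\varepsilon$ and $0\le w_{n+1}-w_n\le1$ for all $n$. Put $G_n=\lceil\varepsilon w_n\rceil$. Then:*

*(i) $P_n\setminus\{n\}\subseteq P_{n-1}$.*

*(ii) Any $G_n$ consecutive integers in $[0,n]$ include a point of $P_n$.*

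*(iii) $|P_n\cap[n-w_n,n]|\le(\ln4)/\varepsilon+O(\varepsilon^{-2/3}\log(1/\varepsilon))$.*

*Proof.* (i) Consider a segment $[p,p')$ with $p\le n-1$. If it is young at time $n$, it was young at time $n-1$. Its grid has stayed the same or become a subgrid, because $d_c(n)/d_c(n-1)\in\{1,2,4,\dots\}$.

If it is old at time $n$, a multiple of $H_n$ in it is also a multiple of $qH_p$, so it equals $p$. This point belonged to $P_{n-1}$, either as the left end of a young segment or as a multiple of $H_{n-1}$.

(ii) Old segments precede young ones, and the points in their union are $H_n\le G_n$ apart, beginning at 0. A young segment contains its left end. Its successive points, followed by its right end, are at most $\lceil d_c(n)\rceil\le G_n$ apart.

(iii) Write $w=w_n$ and $I=[n-w,n]$.

*Quotas.* Let $p\le n$ be the left end of the latest segment of class $c$, if there is one. Since $n-w\ge p-w_p$, earlier segments of that class cover at most $U_c(w_p)\le U_c(w)$ of $I$. The latest has length at most $qH_n$. Hence class $c$ covers at most $U_c(w)+qH_n$ of $I$.

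*The leading term.* Take $v\in(2^{-j-1}w,2^{-j}w]$ with $j\ge0$. Let $a=\lfloor q\log_2(\varepsilon v)\rfloor$ and $c=a\bmod q$. The number $2^{j+a/q}$ is at most $\varepsilon w$, so it is a candidate for $d_c(n)$. Therefore $d_c(n)\ge2^{j+a/q}\ge2^{j-1/q}\varepsilon v$. Integrating over $v$ gives
$$\sum_c\frac{U_c(w)}{d_c(n)}\le\sum_{j\ge0}\int_{2^{-j-1}w}^{2^{-j}w}\frac{dv}{2^{j-1/q}\varepsilon v}=2^{1/q}\,\frac{\ln4}{\varepsilon}.$$

*Young segments.* As $d_c(n)>\varepsilon w/2\ge1/2$, a young segment $J$ of class $c$ contributes at most $|J\cap I|/d_c(n)+3$ points to $I$. From $w\le w_p+n-p$ and $w_p<2H_p/\varepsilon$, every segment meeting $I$ has a left end $p$ with
$$n-w-qH_p<p<n-w+2H_p/\varepsilon.\tag{1}$$
Among segments with a given value of $H_p$, all but the first begin at a multiple of $qH_p$. So at most $3+2/(q\varepsilon)$ of them meet $I$. For young segments, $H_p$ takes at most $r$ values.

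*Old segments.* Here $qH_p\le H_n$. By (1), an old segment meeting $I$ ends before $n-w+H_n(1+2/(q\varepsilon))$. Together, these segments contribute at most $2+2/(q\varepsilon)$ points.

Adding up and using $H_n/d_c(n)\le2$, we obtain
$$|P_n\cap I|\le2^{1/q}\frac{\ln4}{\varepsilon}+2q^2+(3r+1)\Big(3+\frac2{q\varepsilon}\Big).$$
The claim follows from $2^{1/q}\le1+1/q$ and $\varepsilon^{-1/3}\le q<2\varepsilon^{-1/3}$. ∎

Let $Q_n$ be the set of starts after step 5, with $Q_0=\{0\}$ and $S(0)=0$. Every element of $Q_n$ except the smallest is at least $n-S(n)$. Thus $S(n+1)\le S(n)+1$, and Lemma 10 applies to MTA.

**Lemma 11 (Basic properties).** *Under Assumptions 1, 2 and 4, the following hold at evaluation $n$.*

*(i) Before step 2, all tails but the longest have length at most $\lceil o(n)\rceil$. After it, $S(n)<o(n)$.*

*(ii) Any tail discarded in step 2 is longer than $o(n)$.*

*(iii) Throughout step 2, consecutive stored lengths, with 0 included, differ by less than $\varepsilon o(n)+1$.*

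*Proof.* (i) For $n=1$, there is only one tail. For $n>1$, induction shows that the lengths in question are at most $S(n-1)+1\le\lceil o(n-1)\rceil\le\lceil o(n)\rceil$. If $S(n)=\lceil o(n)\rceil$, then by Assumption 2 the loop would not have stopped. Hence $S(n)\le\lceil o(n)\rceil-1<o(n)$.

(ii) A shorter tail is at least as good as the discarded one. By Assumption 1, the discarded length is at least $\lfloor o(n)\rfloor+1$.

(iii) By Lemma 10(i) and induction, $Q_{n-1}$ contains every point of $P_{n-1}$ above $\min Q_{n-1}$. By Lemma 10(ii), consecutive elements of $Q_{n-1}\cup\{n\}$ therefore differ by at most $G_{n-1}$. Removing the smallest element preserves this. Finally, either $w_{n-1}=1/\varepsilon$ and $G_{n-1}=1$, or $w_{n-1}=S(m)<o(m)\le o(n)$ for some $m<n$. In both cases, $G_{n-1}<\varepsilon o(n)+1$. ∎

**Proof of Proposition 1 (Bounds for the averaging lengths).** Lemma 11(i) and (iii) give $S(n)<o(n)$ and $L(n)<(1+\varepsilon)o(n)+1$.

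If there has been no switch, then $L(n)=n\ge\tilde o(n)$. Otherwise, let $m\le n$ be the latest switch point. By Lemma 11(ii) and (iii), $L(m)>(1-\varepsilon)o(m)-1$. Therefore
$$L(n)=L(m)+n-m>(1-\varepsilon)(o(m)+n-m)-1\ge(1-\varepsilon)\tilde o(n)-1.$$

After two removals in step 2, the longest tail has length at most $\lceil o(n)\rceil-1$. Lemma 11(ii) excludes a third removal, so at most four losses are needed. Apart from the two longest tails, all starts in $Q_n$ lie in $P_n\cap[n-w_n,n]$. Lemma 10(iii) then bounds the memory. ∎

**Proof of Proposition 2 (Once-in-a-while optimality).** By Lemma 11(i), $L(n_1)\le\lceil o(n_1)\rceil$. If equality holds, we are done, so assume $L(n_1)\le\lfloor o(n_1)\rfloor$. By Lemma 11(ii), $L(n_2-1)+1>o(n_2)$, whence $L(n_2-1)\ge\lfloor o(n_2-1)\rfloor$. On $[n_1,n_2-1]$, the integer $L(n)-\lfloor o(n)\rfloor$ increases by at most one per step. It starts nonpositive and ends nonnegative, so it takes the value zero.

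Now suppose there are finitely many switch points. Then $L(n)\to\infty$. A second tail must eventually be stored, since otherwise $w_n$ would stay constant and $L(n)\le G_{n-1}$ would be bounded. Step 5 protects this tail, so $S(n)=n-p$ for a fixed $p$ and all large $n$. Lemma 11(i) gives $n-o(n)<p$. However, Assumption 3 makes the integer $E(n-o(n))$ increase strictly along a subsequence, a contradiction. ∎

**Proof of Proposition 3 (Bound for the loss).** If $L(n)\le o(n)$, put $\ell=L(n)$. Otherwise, put $\ell=S(n)$. In the second case, Lemma 11 gives $(1-\varepsilon)o(n)-1<\ell<o(n)$. In particular, $\ell>0$, and the termination of step 2 gives $f_n(L(n))<f_n(\ell)$.

In either case, $f_n(L(n))\le f_n(\ell)$ and $(1-\varepsilon)\tilde o(n)-1<\ell\le o(n)$. Assumption 5 yields $\ell^2(f_n(\ell)-f^*)\le o(n)^2(f_n^{\mathcal O}-f^*)$, which proves the claim. ∎

In the following constructions, $E=1$ and $\theta_t$ is the $t$-th basis vector of $\ell^2$. Different windows then have different averages, so we can prescribe $f_n(\ell)$ freely. We set $f=0$ elsewhere. One useful family, indexed by an integer $M\ge2$, is
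$$o(n)=\min\{n,M\},\qquad f_n(\ell)=\begin{cases}\ell^{-2}&\ell\le o(n),\\ \ell&\ell>o(n).\end{cases}\tag{2}$$
These instances are regular and satisfy Assumption 5 with $f^*=0$.

**Proof of Proposition 4 (The memory is optimal).** We first show that the stored starts must be dense in time, and then count them.

*Step 1: gaps are small.* Run the method on a base sequence with $o(n)=n$. In case (a), the tail with start $s$ has loss $s$. In case (b), a tail of length $\ell$ has loss $\ell^{-2}$. Every finite prefix extends to an admissible instance, as the constructions below show.

Fix $T$, let $p<p'$ be consecutive elements of $Q_T\cup\{0,T\}$, and put $g=p'-p$. However the run continues after $T$, no start in $(p,p')$ will be stored.

For (a), we specify the optimal start $\sigma(n)=n-o(n)$. Unless stated otherwise, start $s$ has loss $|s-\sigma(n)|$. Let $\sigma(n)=n-T$ for $T\le n\le T+p$, and put $n_1=T+p'-1$. Consider two continuations.

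- In the first, $\sigma(n)=p$ until $n_1$, after which $\sigma$ increases by one per step.
- In the second, $\sigma(n)=n-T$ for all $n\ge T$. For $T+p<n\le n_1$, start $s$ has loss $-(s-p)$ if $p<s\le\sigma(n)$, and loss $|s-p|$ otherwise.

All these loss curves are strictly unimodal, and both instances are regular. Up to time $n_1$, they differ only at starts in $(p,p')$, so the method makes the same report at $n_1$. The two optimal lengths at that time are $T+g-1$ and $T$. The reported length is either at least $T+g-1$ or at most $T-1$. The guarantee thus gives $g-1\le\varepsilon T+C$ or $g\le\varepsilon(T+g-1)+C$.

For (b), continue with (2) and $M=T$. For large $T$, the guarantee forces $(1-\varepsilon)T-C\le L(n)\le T$ for all $n\ge T$. At $n=T+p+1$, the reported start must therefore exceed $p$, so it is at least $p'$. Hence $L(n)\le T+1-g$, and $g\le\varepsilon T+C+1$.

In both cases, $g\le(\varepsilon T+C+1)/(1-\varepsilon)$ for large $T$. Put $\delta=\varepsilon+2\varepsilon^2$, so that $\varepsilon/(1-\varepsilon)<\delta<1$. There is then an integer $R_0\ge1$ such that, on the base run, all gaps of $Q_T\cup\{0,T\}$ are at most $\delta T$ for $T\ge R_0$.

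*Step 2: an inequality.* What remains is a discrete form of the checkpointing bound of Bar-On et al. (2018), which we prove directly. Define
$$\Phi(X)=\begin{cases}0&0<X\le1,\\(X-1)\ln4-\ln X&X\ge1.\end{cases}$$
For $0<X_1\le X_2$ with $X=X_1+X_2>1$, we claim that
$$\Phi(X_1)+\Phi(X_2)+\ln X-\Phi(X)\ge0.\tag{3}$$
We use $2\ln(1+y)\ge y\ln4$ for $y\in[0,1]$, which follows from concavity.

- If $X_2\le1$, the left side of (3) is $2\ln X-(X-1)\ln4\ge0$.
- If $X_1\le1\le X_2$, it is $\ln(X^2/X_2)-X_1\ln4$. This increases in $X_2$, so it is at least $2\ln(1+X_1)-X_1\ln4\ge0$.
- If $X_1\ge1$, it is $\ln\big(X^2/(4X_1X_2)\big)\ge0$.

*Step 3: counting.* Fix a horizon $T_1>R_0$. Let $D(p)$ be the first $T\ge p$ with $p\notin Q_T$, or $\infty$ if there is none. For $R_0\le p\le T_1$, put $\omega(p)=\ln(\min\{D(p),T_1\}/p)\ge0$. Then
$$k\ln\frac{T_1}{R_0}\ge\int_{R_0}^{T_1}|Q_{\lfloor t\rfloor}|\frac{dt}t\ge\sum_{R_0\le p\le T_1}\omega(p).\tag{4}$$
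For integers $R_0\le x<y\le R\le\delta T_1$, we show by induction on $y-x$ that
$$\sum_{x<p<y}\omega(p)\ge\Phi(X),\qquad X=\frac{y-x}{\delta R}.\tag{5}$$
This is trivial for $X\le1$. Otherwise, $T=\lceil XR\rceil-1$ satisfies $T\ge R$ and $\delta T<y-x$. By Step 1, $Q_T$ contains some $p\in(x,y)$. Since $D(p)\ge XR$ and $T_1\ge XR$, we have $\omega(p)\ge\ln X$. Applying the induction hypothesis to $(x,p)$ and $(p,y)$, and then (3), proves (5).

Let $\beta=\sqrt\varepsilon$, $R_{j+1}=\lceil(1+\beta)R_j\rceil$ and $T_1=R_J/\delta$. For each $j<J$, apply (5) with $x=R_j$ and $y=R=R_{j+1}$. Here $\beta/((1+\beta)\delta)\le X\le1/\delta$, and $\Phi(X)\ge X\ln4-\ln(4/\delta)$. Thus (4) gives
$$k\ln\frac{R_J}{\delta R_0}\ge J\left(\frac{\beta\ln4}{(1+\beta)\delta}-\ln\frac4\delta\right).$$
As $J\to\infty$, we have $(\ln R_J)/J\to\ln(1+\beta)\le\beta$. Consequently,
$$k\ge\frac{\ln4}{(1+\beta)\delta}-\frac{\ln(4/\delta)}\beta=\frac{\ln4}\varepsilon-O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big).\qquad∎$$

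**Proof of Proposition 5 (Two averages).** Let $S'$ and $L'$ be the two lengths just before a comparison. Core 2TA switches when $f_n(S')\le f_n(L')$, setting $L=S'$ and $S=0$. Its first evaluation is always a switch.

On (2), the next switch is at $n=M+1$ and leaves $L=M$. At $n=M+2$, it compares lengths 1 and $M+1$ and switches again, leaving $L=1$. The two ratios are now $M$ and $M^2$. This pattern repeats every $M+1$ steps.

For the modified version, let $\ell=L-S$, which is the value of $S'$ at the latest switch. We show by induction that $S(n)<o(n)$ and $\ell\le\lceil o(n)\rceil$. Both hold at $n=1$. At a later evaluation, the hypothesis gives $S'\le\lceil o(n)\rceil$, so a switch preserves both claims. If $S'=\lceil o(n)\rceil$, then $S'\ge\ell$, hence $2S'\ge L'$, and Assumption 2 forces a switch. Without a switch, therefore, $S'<o(n)$. It follows that $L=S+\ell<2o(n)+1$.

At a switch $m>1$, Assumption 1 gives $L'>o(m)$, so $L(m)\ge L'/2>o(m)/2$. Also $L(1)=1>o(1)/2$. Between switches, $L$ increases by one per step, so $L(n)>\tilde o(n)/2$.

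We have shown that $S(n)<o(n)$, that $L\le\lceil o\rceil$ at switches, and that $L'>o$ at all switches after the first. With these facts, the proof of Proposition 2 applies, the short average serving as the second tail. ∎

## Appendix B: Proofs for When Assumptions Fail

**Proof of Proposition 6.** Let $f_n(\ell)=|\ell-o(n)|$, with $o(n)=1$ for $n\le T$ and $o(n)=\Delta$ afterwards, where $\Delta\in\{1,\dots,T\}$. Assumptions 1–4 hold, and $Q_T$ does not depend on $\Delta$. At time $T+1$, a stored length must therefore lie in each interval $[\Delta/\rho-C,\rho\Delta+C]$. Taking $\Delta$ along a sufficiently fast geometric progression gives $\Omega(\log T)$ disjoint intervals. ∎

**Proof of Proposition 7.** Define the affine map $y(\theta)=(\theta-\theta^*,\sqrt{f^*-\varphi})$, and use the product form on its range. Then $\langle y(a),y(b)\rangle=\kappa(a,b)-\varphi$ and $\|y(a)\|^2=f(a)-\varphi$. Write $y_t=y(b_t)$. We may assume that all $\|y_t\|>0$, since otherwise a minimizer is reported.

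Let $\lambda_t$ and $m_t$ be the values after step $t$, and put
$$z_t=\sum_{s\le t}\lambda_sy_s=m_t\,y(x_t).$$
The choice of $\lambda_t$ ensures $\langle z_t,y_t\rangle\ge1$, with equality if $\lambda_t>0$. Hence
$$\|z_t\|^2-\|z_{t-1}\|^2=2\lambda_t\langle z_t,y_t\rangle-\lambda_t^2\|y_t\|^2\le2\lambda_t,$$
and so $\|z_n\|^2\le2m_n$.

By Assumption 6, $\langle z_n,y_t\rangle\ge\langle z_t,y_t\rangle\ge1$ for all $t\le n$. For $u$ in the convex hull, this gives $1\le\langle z_n,y(u)\rangle\le\|z_n\|\|y(u)\|$. Therefore
$$\|y(x_n)\|=\frac{\|z_n\|}{m_n}\le\frac2{\|z_n\|}\le2\|y(u)\|.$$
Squaring completes the proof. ∎

**Proof of Proposition 8.** *The sequence.* Take $f(\theta)=\|\theta\|^2$. Fix $\rho\in(0,1)$ and integers $T,N$, and put $c=1-\rho^2$. Let $h_1,h_2,\dots$ and $e_{t,j}$ be jointly orthonormal, and define
$$v_t=c\sum_{s\ge t}\rho^{s-t}h_s.$$
Then $\langle v_s,v_t\rangle=c\rho^{|t-s|}$. Also, $\langle v_s,h_t\rangle$ equals $c\rho^{t-s}$ for $s\le t$ and 0 for $s>t$.

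Draw $J_1,\dots,J_T$ independently and uniformly from $\{1,\dots,N\}$. Stage $t\le T$ presents the $N$ iterates
$$y_{t,j}=\begin{cases}h_t&j=J_t,\\v_t+\rho e_{t,j}&j\ne J_t.\end{cases}$$
They have norm 1, and distinct iterates within a stage have inner product $c$. For $s<t$, the inner product $\langle y_{s,i},y_{t,j}\rangle$ is 0 if $i=J_s$ and $c\rho^{t-s}$ otherwise.

So Assumption 6 holds, and the inner products seen up to the end of stage $t$ do not depend on $J_t$. The average of $h_1,\dots,h_T$ has loss $1/T$.

*The hidden iterates receive little weight.* Write the final report as $x=\sum_{t,j}a_{t,j}y_{t,j}$, with coefficients summing to one. At the end of stage $t$, the stage-$t$ coefficient vectors of the registers span a subspace $V_t\subseteq\mathbb R^N$. It has dimension at most $k$, is independent of $J_t$, and contains $(a_{t,j})_j$.

Let $\Pi_t$ be the orthogonal projection onto $V_t$. Its trace is at most $k$, so $\mathbb E(\Pi_t)_{J_tJ_t}\le k/N$. Fix $\tau\in(0,1/2]$. By Markov's inequality, with probability at least $1-Tk/(N\tau)$, all $T$ of these diagonal entries are at most $\tau$. On this event, $a_{t,J_t}^2\le\tau\sum_ja_{t,j}^2$, and thus
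$$\rho^2a_{t,J_t}^2\le2\tau\rho^2\sum_{j\ne J_t}a_{t,j}^2\le2\tau\|x\|^2.$$
The last step uses $\langle x,e_{t,j}\rangle=\rho a_{t,j}$ for $j\ne J_t$.

*A lower bound on the loss.* Put $z=\sum_{t\le T}h_t+v_{T+1}/(1-\rho)$. For $t\le T$, summing the geometric series gives
$$\langle z,v_t\rangle=1+\rho,\qquad\langle z,h_t\rangle=1,\qquad\|z\|^2=T+\frac{1+\rho}{1-\rho}.$$
It follows that
$$1+\rho=\langle z,x\rangle+\rho\sum_ta_{t,J_t}\le\big(\|z\|+T\sqrt{2\tau}\big)\|x\|.$$
The best weighted average $u$ has loss at most $1/T$. Its loss is positive because $\langle z,u\rangle\ge1$. Hence the ratio of losses is at least
$$\frac{T(1+\rho)^2}{(\|z\|+T\sqrt{2\tau})^2}.$$
Choose $\rho$ close to 1, then $T$ large, then $\tau$ small, so that this is at least $4-\eta$. These choices depend only on $\eta$. Finally, take $N=\lceil T/(\tau\eta)\rceil k$, so that the sequence has length $TN=Ck$. ∎

## Appendix C: Properties in the Pure Optimization Setting

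**Proof of Proposition 9.** Put $y_t=\theta_t-\theta^*$. Unbiasedness gives, for $s\le t$,
$$\mathbb E\big[y_s^\top Ay_t\big]=\mathbb E\Big[y_s^\top A\prod_{i=s}^{t-1}(I-\gamma_iA)\,y_s\Big]\ge0,$$
because the matrices commute and are positive semidefinite. Averaging over periods yields Assumption 6 in expectation. The quantity $\Delta^2(\mathbb Ef(\operatorname{avg}(t,\Delta))-f^*)$ is half the sum of these terms over all ordered pairs in the window. It is therefore nondecreasing in $\Delta$, which is Assumption 5 in expectation.

Let $2^{\nu(p)}$ be the largest power of two dividing $p$. Store start 0 forever, and store start $p\ge1$ while $n-p<2^{\nu(p)+1}/\varepsilon$. Report the best stored tail. Each value of $\nu\le\log_2n$ accounts for at most $1/\varepsilon+1$ starts, which gives the memory bound.

Given $\ell\le n$, let $2^j$ be the largest power of two not exceeding $\max\{1,\varepsilon\ell\}$. Let $p$ be the least multiple of $2^j$ with $p\ge n-\ell$. Then $\ell'=n-p$ satisfies
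$$(1-\varepsilon)\ell\le\ell'\le\ell<2^{j+1}/\varepsilon,$$
so this tail is stored. Since $\ell'$ is deterministic,
$$\mathbb Ef(\hat\theta_n)-f^*\le\mathbb Ef_n(\ell')-f^*\le(\ell/\ell')^2\big(\mathbb Ef_n(\ell)-f^*\big)\le(1-\varepsilon)^{-2}\big(\mathbb Ef_n(\ell)-f^*\big).\qquad∎$$
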